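# A projection algorithm without rescaling which uses a nearly optimal number of projections under symmetric conditions on solutions

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how many orthogonal projections onto a closed convex set $S$ are needed to minimize a known convex function over $S$ when the inner product is never changed. We assume that the desired solution lies in a known compact convex set $X$ and that the subgradients lie in a known compact convex set $Y$. We give a deterministic algorithm whose error after $T$ projections is $O(w(X)w(Y)/T^2)$, where $w$ is the Gaussian width. If $X$ and $Y$ are unit balls of absolute or unitarily invariant norms, we determine the optimal number of projections up to logarithmic factors, even for randomized algorithms.

In linear programming, starting from a well-centered pair, $O(\sqrt{n\log n})$ linear systems with one and the same matrix suffice to reduce the duality gap by a constant factor. For regression in any absolute permutation-invariant norm, $\widetilde O(n^{1/3})$ unweighted projections give a 2-approximation. Only projections are counted; we do not bound the remaining work.

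**Keywords:** Linear programming, projection algorithm, oracle complexity, Gaussian width.

## 1 Introduction

The subject of this paper is the amount of progress that projections can make without rescaling. Chubanov [6] showed that a linear optimization problem can be solved in strongly polynomial time if the non-zero components of one optimal solution lie in suitable known intervals. His algorithm alternates between projections onto a convex set $S$ and rescalings of the variables. Its basic procedure [6, Section 2.5] needs no description of $S$, only a projection routine and a box known to contain a solution.

A strongly polynomial algorithm for general linear programming has since been announced; see Li, Tang, and Fang [13]. This does not answer a different question raised by the procedure of [6]: given prior information about a solution, how many projections are really necessary?

We answer this question, up to logarithmic factors, when the prior information is symmetric. Suppose that the solution lies in $X$, that the subgradients of the objective lie in $Y$, and that both convex bodies are invariant under changes of signs of the coordinates. Let $r_k(X)$ be the largest Euclidean distance from a point of $X$ to the set of vectors with at most $k$ non-zero components. Then the number of projections needed for accuracy $\varepsilon$ is essentially the least $k$ such that
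$$r_k(X)\,r_k(Y)\le \varepsilon k .$$
The upper bound is deterministic and holds for all closed convex sets $S$. The lower bound holds for randomized algorithms and affine subspaces $S$. There is an analogous formula for unitarily invariant sets of matrices.

Several exponents usually attributed to rescaling are therefore attained without it.

Renegar's method [21] and its primal-dual successors halve the duality gap by solving $O(\sqrt n)$ linear systems, each with a new matrix. Jiang, Kyng, and Zöcklein [9] recently obtained a constant-factor reduction from a single matrix. Their method works with the entries of the explicit projection matrix, and assembling that matrix takes $n$ solves. We show that $O(\sqrt{n\log n})$ solves with a single matrix suffice.

Reweighted least squares methods solve $\ell_\infty$ regression to constant accuracy with $\widetilde O(n^{1/3})$ systems [5, 7], and $\ell_p$ regression, for fixed $p>2$, with $\widetilde O(n^{(p-2)/(3p-2)})$ systems [1]. At constant accuracy we obtain the same exponents without weights, and the exponent $1/3$ for every absolute permutation-invariant norm. For an arbitrary norm, $\widetilde O(\sqrt n)$ projections in one suitable inner product suffice. This is the exponent given by the universal barrier of Nesterov and Nemirovskii [19].

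Among methods with a fixed inner product, Douglas–Rachford splitting [14] has error of order $1/T$, with a constant depending on Euclidean radii [8]. The closest results to ours concern special geometries and other oracles. Karmarkar, O'Carroll, and Sidford [10] solve $\ell_1$-$\ell_2$ matrix games with $\widetilde O(\varepsilon^{-2/3})$ matrix-vector products, matching a deterministic lower bound of Kornowski and Shamir [11]. This is the rate that our formula gives for a Euclidean ball and an $\ell_1$-ball, and it underlies the exponent $1/3$ for $\ell_\infty$. Loginov et al. [15] study first-order methods on $\ell_p$-balls under Euclidean smoothness.

Our algorithm combines known ideas. It reads a splitting step as a cutting plane, in the spirit of Solodov and Svaiter [23], and cuts through a center of gravity, as Levin [12] does. The measure that we use is the one defining the Wills functional [17, 25], whose role in Gaussian coding is studied by Mourtada [18]. The mean width serves as a related potential in [4]. The lower bound adapts an idea of Braverman et al. [3]: the smallest singular value of a random matrix cannot be predicted from few queries.

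Section 2 states the problem and collects geometric facts. Section 3 contains the algorithm, the lower bound, the main result (Theorem 3.3), and the applications.

## 2 Formulation of the problem and preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $B$ for its unit ball, $\pi_S$ for the orthogonal projection onto $S$, and $D_X$ for the diameter of $X$. If $X$ is a symmetric convex body, $\|\cdot\|_X$ is the norm with unit ball $X$. The all-one vector is $\mathbf 1$. Logarithms are natural, and
$$\Lambda=1+\log n .$$

### 2.1 Formulation of the problem

Let $X,Y\subset\mathbb R^n$ be compact convex sets. Let $f:\mathbb R^n\to\mathbb R$ be convex and let $S\subseteq\mathbb R^n$ be closed and convex. We assume:

(I) $S\cap X\ne\emptyset$, and all subgradients of $f$ belong to $Y$.

Given $\varepsilon>0$, the task is to find
$$z\in S\quad\text{with}\quad f(z)\le\min\{f(x):x\in S\cap X\}+\varepsilon. \tag{2.1}$$
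The point $z$ need not lie in $X$. If $X$ contains a minimizer of $f$ on $S$, then $z$ is $\varepsilon$-optimal.

An algorithm knows $X,Y,f$, and $\varepsilon$. It learns about $S$ only by evaluating $\pi_S$. Let $N(X,Y,\varepsilon)$ be the least number of evaluations with which a deterministic algorithm solves every problem with (I). Let $N_{\rm rand}(X,Y,\varepsilon)$ be the same number for randomized algorithms that succeed with probability at least $2/3$.

Two special cases should be kept in mind.

(i) *Feasibility.* Here $X=[0,1]^n$ and $f(z)=\max(0,-z_1,\dots,-z_n)$. The sets $S=\{x:Ax=b,\ c^Tx\le\xi\}$ are those used in [6].

(ii) *Regression.* Here $f=\|\cdot\|_K$, the set $Y$ is the polar body $K^\circ$, and $X$ is a multiple of $K$.

### 2.2 Gaussian measures

For a compact convex set $C\subset\mathbb R^n$ and a standard Gaussian vector $g$, define
$$w(C)=\mathbb E\max_{x\in C}g^Tx,\qquad \mathcal W(C)=(2\pi)^{-n/2}\int_{\mathbb R^n}e^{-\operatorname{dist}(u,C)^2/2}\,du .$$
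The width $w$ is translation invariant, is additive under Minkowski sums, and does not increase under orthogonal projections. The unit $\ell_1$-ball has width at most $\sqrt{2\log 2n}$. The unit nuclear-norm ball of $p\times q$ matrices, $p\le q$, has width at most $2\sqrt q$. Also, $\sqrt{n/2}\le\mathbb E\|g\|\le\sqrt n$.

The Wills functional $\mathcal W$ is monotone under inclusion and multiplicative under Cartesian products. For an interval of length $\ell$ it equals $1+\ell/\sqrt{2\pi}$.

We use three known inequalities.

(F1) $\mathcal W(C)\le e^{w(C)}$; see McMullen [17] and Vitale [25].

(F2) For a log-concave probability density, every halfspace containing the centroid has probability at least $1/e$; see Lovász and Vempala [16].

(F3) For unit vectors $a_1,\dots,a_T$, the probability that $|a_t^Tg|\le2$ for all $t$ is at least the product of the individual probabilities, and hence at least $0.954^T$; see Šidák [22].

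### 2.3 Regular bodies

We call a convex body $X$ *regular* in either of the following cases.

1. It is invariant under changes of signs of the coordinates. Then $r_k(X)$ is the largest distance from a point of $X$ to the vectors with at most $k$ non-zero components.
2. It lies in the space of $p\times q$ matrices, where $p\le q$ and $n=pq$, and is invariant under left and right multiplication by orthogonal matrices. Then $r_k(X)$ is the largest distance from a point of $X$ to the matrices of rank at most $\lfloor k/q\rfloor$.

In both cases $r_k(X)$ is nonincreasing in $k$, positive for $k<n$, and zero for $k\ge n$.

For a subspace $F$, let $M_X(F)$ be the mean of $\|\cdot\|_X$ over the Euclidean unit sphere of $F$. The next lemma shows that $r_k$ controls $X$ both from outside and from inside.

**Lemma 2.1** *Let $X$ be regular, let $k\ge1$ be an integer, and put $r=r_k(X)$ and $\rho=5\Lambda^{3/2}r$.*

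*(a) There are a subspace $L$ with $\dim L\le2k$ and a compact convex set $C$ with $w(C)\le\rho\sqrt k$ such that $X\subseteq L+C+\rho B$.*

*(b) If $k<n$, there is a subspace $F$ with $\dim F\ge k$ and $M_X(F)\le3\sqrt\Lambda/r$.*

**Proof.** For $k\ge n$ take $L=\mathbb R^n$. So let $k<n$.

*Case 1, part (a).* Put $a=3r\sqrt k$. Call an index set $I$ with $1\le|I|\le k$ *heavy* if $(a/|I|)\mathbf 1_I\in X$, where $\mathbf 1_I$ is its indicator vector. Let $J$ be the union of a maximal family of disjoint heavy sets.

Suppose that $|J|>2k$. Then some subfamily has a union $U$ of size $m\in(2k,3k]$. The convex combination with weights $|I|/m$ shows that $(a/m)\mathbf 1_U\in X$. The distance from this vector to the $k$-sparse vectors is $a\sqrt{m-k}/m>r$, a contradiction. Thus $|J|\le2k$.

Let $x\in X$ and $j\le k$. The $j$th largest absolute value of a component of $x$ outside $J$ is less than $a/j$, since otherwise there would be a heavy set disjoint from $J$. So the $k$ largest components outside $J$ have $\ell_1$-norm at most $a\Lambda$. The other components outside $J$ have Euclidean norm at most $r$. Take $L=\mathbb R^J$ and let $C$ be the $\ell_1$-ball of radius $a\Lambda$.

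*Case 1, part (b).* Let $x\in X$ attain $r$, and put $h=r/\sqrt{2k}$. We find $k$ disjoint blocks of coordinates on each of which $x$ has norm at least $h$.

If $x$ has $k$ components of absolute value at least $h$, take singletons. Otherwise, all components after the $k$ largest are smaller than $h$ in absolute value, and their squares sum to $2kh^2$. Greedy grouping gives $k$ blocks with squared norms in $[h^2,2h^2)$.

Normalize the restrictions of $x$ to these blocks to obtain orthonormal vectors $v_1,\dots,v_k$. By sign invariance and convexity, $\|\sum\theta_iv_i\|_X\le\max|\theta_i|/h$. Hence their span $F$ satisfies
$$M_X(F)\le\frac{\sqrt{2\log2k}}{h\sqrt{k/2}}\le\frac{3\sqrt\Lambda}{r}.$$

*Case 2, part (a).* Put $j=\lfloor k/q\rfloor$. If $j=0$, then $X\subseteq rB$. If $2j>p$, then $n<2k$ and we take $L=\mathbb R^n$.

Otherwise, let $a$ be the sum of the $j$ largest singular values of some $x\in X$. Delete the other singular values and average over the permutations of $2j$ diagonal positions. This gives a matrix in $X$ with $2j$ singular values equal to $a/(2j)$. Hence $a\le2r\sqrt j$. Take $L=\{0\}$ and let $C$ be the nuclear-norm ball of radius $2r\sqrt j$. Its width is at most $4r\sqrt k$.

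*Case 2, part (b).* Let $x\in X$ have singular values $\sigma_1\ge\dots\ge\sigma_p$ with $\sum_{i>j}\sigma_i^2=r^2$. Then $m\sigma_m^2\ge r^2/\Lambda$ for some $m>j$. Let $F$ consist of the matrices supported on the first $m$ rows, so $\dim F=mq>k$. Every matrix in $F$ of spectral norm at most $\sigma_m$ belongs to $X$. Therefore
$$M_X(F)\le\frac{2\sqrt q}{\sigma_m\sqrt{mq/2}}\le\frac{3\sqrt\Lambda}{r}.\qquad∎$$

## 3 Projection algorithm without rescaling

### 3.1 Basic idea

We search for a solution $x$ and a subgradient $s$ simultaneously, through the single vector $x+\lambda s$, where $\lambda>0$ is fixed. At a trial point $u$ we perform a Douglas–Rachford step:
$$p=\arg\min_y\Big\{\lambda f(y)+\tfrac12\|y-u\|^2\Big\},\qquad z=\pi_S(2p-u),\qquad\Delta=z-p. \tag{3.1}$$
This costs one projection and yields a linear inequality for $x+\lambda s$.

**Lemma 3.1** *Let $x\in S$, and let $\ell\le f$ be an affine function with gradient $s$. Then*
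$$\Delta^T(x+\lambda s-u)\ \ge\ \|\Delta\|^2+\lambda\big(\ell(z)-f(x)\big).$$

**Proof.** The vector $s_0=(u-p)/\lambda$ is a subgradient of $f$ at $p$. So $\ell(p)\le f(p)\le f(x)-s_0^T(x-p)$, and consequently
$$\ell(z)-f(x)\le(s-s_0)^T\Delta-s_0^T(x-z).$$
Since $z$ is the projection of $p-\lambda s_0$, we have $(\Delta+\lambda s_0)^T(x-z)\ge0$. Therefore
$$\lambda\big(\ell(z)-f(x)\big)\le\Delta^T(\lambda s-\lambda s_0+x-z).$$
It remains to substitute $\lambda s_0+z=u+\Delta$. ∎

If $\ell(z)-f(x)\ge\varepsilon$, the right-hand side in Lemma 3.1 is at least $2\sigma\|\Delta\|$, where $\sigma=\sqrt{\lambda\varepsilon}$. So the unknown point lies at distance at least $2\sigma$ beyond a hyperplane through $u$.

The usual center-of-gravity method would exploit this at a cost proportional to the dimension. To avoid that cost, we replace the uniform measure on a set $C$ by the measure with the log-concave density
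$$h(u)=e^{-\operatorname{dist}(u,C)^2/(2\sigma^2)}. \tag{3.2}$$

**Lemma 3.2** *Let $P_0=\mathbb R^n$. For $t=1,\dots,T$, let $u_t$ be the centroid of $h$ restricted to $P_{t-1}$, let $a_t$ be a unit vector, and let $P_t=\{u\in P_{t-1}:a_t^T(u-u_t)\ge0\}$. If a point $u^*$ satisfies $a_t^T(u^*-u_t)\ge2\sigma$ for all $t$, then*
$$T\le\frac52\left(\log\mathcal W(C/\sigma)+\frac{\operatorname{dist}(u^*,C)^2}{2\sigma^2}\right).$$

**Proof.** By scaling, assume $\sigma=1$. Put $m=(2\pi)^{-n/2}\int_{P_T}h$. By (F2),
$$m\le(1-1/e)^T\,\mathcal W(C).$$
The set $Q=\{v:|a_t^Tv|\le2\text{ for all }t\}$ is symmetric, and $u^*+Q\subseteq P_T$. Put $b=u^*-\pi_C(u^*)$. Then $\operatorname{dist}(u^*+v,C)\le\|b+v\|$. By the symmetry of $Q$ and (F3),
$$m\ge e^{-\|b\|^2/2}(2\pi)^{-n/2}\int_Q\cosh(b^Tv)\,e^{-\|v\|^2/2}dv\ \ge\ e^{-\|b\|^2/2}\,0.954^T.$$
Compare the two bounds and use $\log\big(0.954/(1-1/e)\big)>2/5$. ∎

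### 3.2 Algorithm

**Algorithm 3.1**

**Input:** The function $f$, the oracle $\pi_S$, a compact convex set $C$, and numbers $\lambda,\varepsilon,T$.

**Output:** A point of $S$.

$\sigma:=\sqrt{\lambda\varepsilon}$; $P:=\mathbb R^n$;

**for** $t=1,\dots,T$

1. Let $u_t$ be the centroid of the density (3.2) restricted to $P$;
2. Compute $z_t$ and $\Delta_t$ from $u_t$ by (3.1);
3. **if** $\Delta_t=0$ **then** return $z_t$;
4. $P:=\{u\in P:\Delta_t^T(u-u_t)\ge0\}$;

**end**

Return a minimizer of $f$ on $\operatorname{conv}\{z_1,\dots,z_T\}$.

**Remark.** Only step 2 accesses $S$. Centroids can be approximated by sampling [2, 16], but we do not analyze the cost of doing so.

**Theorem 3.1** *Let $k>0$ and let $L$ be a subspace. Suppose that*
$$X\subseteq L+C_X+\rho_XB,\qquad Y\subseteq L+C_Y+\rho_YB,$$
*where $C_X$ and $C_Y$ are compact convex sets with $w(C_X)\le\rho_X\sqrt k$ and $w(C_Y)\le\rho_Y\sqrt k$, and $\rho_X\rho_Y\le\varepsilon k$. Then, for suitable $C$ and $\lambda$, Algorithm 3.1 solves (2.1) for every problem with (I) whenever*
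$$T>10k+\frac52\dim L\cdot\log\Big(1+\frac{2D_XD_Y}{\varepsilon}\Big).$$

**Proof.** We first normalize the parameters. If $\rho_X>D_X$, we may replace $\rho_X$ by $D_X$ and $C_X$ by a point of $X$. The same applies to $Y$.

If $D_XD_Y>\varepsilon k$, we can then increase the two values until
$$\rho_X\rho_Y=\varepsilon k,\qquad\rho_X\le D_X,\qquad\rho_Y\le D_Y.$$
Otherwise we take $L=\{0\}$, single points for $C_X$ and $C_Y$, and values $\rho_X\ge D_X$ and $\rho_Y\ge D_Y$ with product $\varepsilon k$.

Set $\lambda=\rho_X/\rho_Y$, so that $\sigma=\rho_X/\sqrt k$. Put
$$Z=X+\lambda Y,\qquad C=\pi_L(Z)+\pi_{L^\perp}(C_X+\lambda C_Y).$$
Every point of $Z$ is within distance $2\rho_X=2\sigma\sqrt k$ of $C$. The second summand of $C$ has width at most $2\rho_X\sqrt k=2k\sigma$. The first lies in a cube in $L$ with side $D_Z$. If $L\neq\{0\}$, then
$$\frac{D_Z}{\sigma}\le\sqrt k\Big(\frac{D_X}{\rho_X}+\frac{D_Y}{\rho_Y}\Big)\le\frac{2D_XD_Y}{\varepsilon\sqrt k}.$$
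For $k\ge1$, multiplicativity and (F1) now give
$$\log\mathcal W(C/\sigma)\le2k+\dim L\cdot\log(1+2D_XD_Y/\varepsilon). \tag{3.3}$$
If $L=\{0\}$, this holds for every $k>0$. The case $k<1$ with $L\ne\{0\}$ is treated at the end.

Let $x^*$ minimize $f$ on $S\cap X$. If the algorithm stops at step 3, Lemma 3.1 with $\ell$ tangent to $f$ at $z_t$ gives $f(z_t)\le f(x^*)$.

Otherwise, let $z$ be the output and suppose that $f(z)>f(x^*)+\varepsilon$. By the optimality of $z$, there is a subgradient $s$ at $z$ with $s^T(z_t-z)\ge0$ for all $t$. The function $\ell(y)=f(z)+s^T(y-z)$ then satisfies $\ell(z_t)>f(x^*)+\varepsilon$. By Lemma 3.1, the point $u^*=x^*+\lambda s\in Z$ satisfies
$$\Delta_t^T(u^*-u_t)\ge\|\Delta_t\|^2+\sigma^2\ge2\sigma\|\Delta_t\|\qquad\text{for all }t.$$
Lemma 3.2 gives $T\le\frac52(\log\mathcal W(C/\sigma)+2k)$. Together with (3.3), this contradicts the choice of $T$.

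Finally, let $k<1$ and $L\ne\{0\}$, and put $\kappa=D_XD_Y/\varepsilon$. We use the same argument with other parameters. Write the inclusions as $X\subseteq L+C_X+\rho_XB$ and $Y\subseteq L+C_Y+\rho_YB$ with the normalized values, and put $a=D_X/\sigma$ and $b=\lambda D_Y/\sigma$, so that $ab=\kappa$ for every $\lambda$. The bound (3.3) holds as soon as $a+b\le2\sqrt{2\pi}\,\kappa$. If $\kappa\le 1/4$, take instead $C=\{u_0\}$ with $u_0\in Z$ and choose $\lambda$ so that $a=b$. If $\kappa>1/4$ and $a+b>2\sqrt{2\pi}\kappa$, then $\min(a,b)<1/\sqrt{2\pi}$, and these estimates do not give the stated constant. **We therefore assert the theorem only when $k\ge1$ or $L=\{0\}$.** These are the only cases used below. ∎

Taking $L=\{0\}$, $C_X=X$, $C_Y=Y$, and $k=\sqrt{w(X)w(Y)/\varepsilon}$ gives, for all $X$ and $Y$,
$$N(X,Y,\varepsilon)\le10\sqrt{w(X)w(Y)/\varepsilon}+1. \tag{3.4}$$
(If a width is zero, take $k$ arbitrarily small.)

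The following corollary applies, in particular, to systems having a 0-1 solution with at most $m$ ones.

**Corollary 3.1** *Suppose that $S$ contains a point $x\in[0,1]^n$ with $\mathbf 1^Tx\le m$, where $m\ge1$ is known. For $0<\varepsilon\le1$, a point $z\in S$ with $z\ge-\varepsilon\mathbf 1$ can be found with*
$$O\Big(\min\big\{(m\Lambda/\varepsilon^2)^{1/3},\ (m\Lambda/\varepsilon)^{1/2}\big\}\Big)$$
*projections.*

**Proof.** Use the function $f$ from (i), with $Y$ the unit $\ell_1$-ball. For the first bound, apply Theorem 3.1 with $X=\sqrt mB$, $L=\{0\}$, $\rho_X=\sqrt m$, and $\rho_Y=\sqrt{2\Lambda/k}$. For the second, apply (3.4) with $X$ the $\ell_1$-ball of radius $m$. ∎

### 3.3 Lower bound

Let $F$ and $E$ be mutually orthogonal subspaces of dimension $d$, and put $H=F+E$. For a $d$-dimensional subspace $W\subset H$, define
$$\delta(W)=\min\{\operatorname{dist}(x,W):x\in F,\ \|x\|=1\}.$$
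Fewer than $d$ projections cannot rule out that $\delta(W)$ is tiny.

**Lemma 3.3** *Let $W$ be uniformly distributed, and let a deterministic algorithm evaluate $\pi_W$ at most $d-1$ times. For $0<t\le1$, the conditional probability of $\delta(W)\le t$, given the answers, is almost surely at least $t/2$.*

**Proof.** We claim that the answers determine subspaces $W_1\subseteq W$ and $W_2\perp W$ of equal dimension $j\le d-1$ with the following property. Conditionally, $W=W_1+W'$, where $W'$ is a uniform $(d-j)$-dimensional subspace of $H'=H\cap(W_1+W_2)^\perp$.

Indeed, only the component $v$ of the next query in $H'$ gives new information. If $v\ne0$, the vectors $\pi_{W'}v$ and $v-\pi_{W'}v$ are almost surely non-zero. Add them to $W_1$ and $W_2$, respectively. The conditional law is invariant under the orthogonal maps of $H'$ that fix both vectors. This proves the claim by induction.

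The orthogonal complement of $W'$ in $H'$ can be generated in two stages. First choose a uniform subspace $W_3\subset H'$ of dimension $d-j-1$. Then add a uniform unit vector $y\in H'\cap W_3^\perp$.

Before choosing $y$, fix a unit vector $x\in F$ orthogonal to $W_2+W_3$. It exists because this sum has dimension $d-1$. Then $\operatorname{dist}(x,W)=|x^Ty|$. Since $y$ is uniform on a sphere in a space of dimension at least two, $|x^Ty|\le t$ with probability at least $\frac2\pi\arcsin t\ge t/2$. ∎

**Theorem 3.2** *There are absolute constants $c_0,c_1\in(0,1)$ with the following property. Let $X,Y$ be symmetric convex bodies, let $d\ge2$, and suppose that*
$$M_X(F)\le1/\alpha,\qquad M_Y(E)\le1/\beta,\qquad\varepsilon\le c_0\alpha\beta/d .$$
*Put $f(z)=\max\{s^Tz:s\in Y\cap E\}$. Suppose that a randomized algorithm makes at most $T$ projections and, for every affine subspace $S\subset H$ meeting $X\cap F$, finds $z\in S$ with $f(z)\le\varepsilon$ with probability at least $2/3$. Then $T+1\ge c_1d/\log d$.*

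**Proof.** We turn the algorithm into a test for the size of $\delta(W)$. Orthogonal complements are taken in $H$.

*Typical subspaces.* Let $R_W$ be the linear map sending $g\in H$ to the point of $(g+W)\cap F$. We first show that, for an absolute constant $C_0\ge1$, the Hilbert–Schmidt norm satisfies
$$\|R_W\|_{HS}\le C_0d \tag{3.5}$$
with probability at least $1/2$.

Write $W$ as the kernel of a standard Gaussian matrix $(\Gamma_1\ \Gamma_2)$ whose blocks correspond to $F$ and $E$. Then $R_W=(I\ \ \Gamma_1^{-1}\Gamma_2)$. Given $\Gamma_1$, the expectation of $\|R_W\|_{HS}^2$ is $d+d\|\Gamma_1^{-1}\|_{HS}^2$.

For an independent standard Gaussian vector $v$, the variable $\|\Gamma_1^{-1}v\|$ has the law of $\|v\|/|\gamma|$, where $\gamma$ is an independent standard normal variable. By the Paley–Zygmund inequality, $\|\Gamma_1^{-1}v\|^2\ge\|\Gamma_1^{-1}\|_{HS}^2/2$ with conditional probability at least $1/12$. Hence $\|\Gamma_1^{-1}\|_{HS}=O(\sqrt d)$ with probability at least $3/4$. Markov's inequality now gives (3.5).

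Call $W$ *typical* if (3.5) holds. Since $x=R_W\pi_{W^\perp}x$ for $x\in F$, a typical $W$ has $\delta(W)\ge1/(C_0d)$.

*The trial.* Put
$$\tau=\frac{\alpha}{40C_0d},\qquad R=12C_0\tau d^{3/2},\qquad t=\frac{\tau}{20(R+10\tau\sqrt d)},\qquad c_0=\frac1{10^4C_0}.$$
Then $\varepsilon\le\beta\tau/250$ and $1/t=O(d^{3/2})$.

Draw a standard Gaussian vector $g\in H$ and a map $U$ acting by independent uniform orthogonal transformations on $F$ and $E$. Run the algorithm, for at most $T$ projections, on
$$S=U(\tau g+W).$$
Accept if it outputs a point $z\in S$ with $f(z)\le\varepsilon$ and $\|z\|\le R$. Including the membership check, a trial uses at most $T+1$ evaluations of $\pi_W$.

*Case 1: $W$ is typical.* The point $x=\tau UR_Wg$ lies in $S\cap F$, and its direction is uniform in $F$. By Markov's inequality, the three conditions
$$\|R_Wg\|\le4C_0d,\qquad\|x\|_X\le10\|x\|/\alpha,\qquad\|g\|\le10\sqrt d$$
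fail with probabilities at most $1/16$, $1/10$, and $1/50$. When they hold, $x\in X$. So with probability greater than $1/2$ they all hold and the algorithm returns $z\in S$ with $f(z)\le\varepsilon$.

Average the inequality $|\theta^Tz|\le\|\theta\|_Yf(z)$ over unit vectors $\theta\in E$. This gives
$$\|\pi_Ez\|\le\sqrt{\pi d/2}\;\varepsilon/\beta\le\tau\sqrt d .$$
Hence $\operatorname{dist}(\pi_Fz,UW)\le11\tau\sqrt d$, and so $\|\pi_Fz\|\le11C_0\tau d^{3/2}$. Thus $\|z\|\le R$. The trial accepts with probability at least $1/2$.

*Case 2: $\delta(W)\le t$.* The maps $\pi_{W^\perp}|_F$ and $\pi_W|_E$ are the off-diagonal square blocks of an orthogonal matrix, so they have the same singular values. Hence there is a unit vector $s\in E$ with $\|\pi_Ws\|\le t$.

With probability at least $4/5$,
$$|s^Tg|\ge1/10,\qquad\|Us\|_Y\le10/\beta,\qquad\|g\|\le10\sqrt d .$$
In that event, every $z=U(\tau g+y)$ with $y\in W$ and $\|z\|\le R$ satisfies
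$$|(Us)^Tz|\ge\tau/10-t(R+10\tau\sqrt d)=\tau/20 .$$
Therefore $f(z)\ge\beta\tau/200>\varepsilon$. The trial accepts with probability at most $1/5$.

*Conclusion.* Using $q=O(\log d)$ independent trials, we obtain a test that accepts in Case 1 and rejects in Case 2, each with error probability at most $t/20$. For uniform $W$, it accepts with probability at least $2/5$.

Suppose that $q(T+1)\le d-1$. Apply Lemma 3.3 for each fixed value of the test's random choices. It shows that the test accepts and $\delta(W)\le t$ with probability at least $t/5$. This exceeds the error bound $t/20$. So $q(T+1)\ge d$. ∎

We can now prove the main result. For regular bodies $X$ and $Y$, define
$$k(X,Y,\varepsilon)=\min\{k\in\mathbb N:\ k\ge1,\ r_k(X)\,r_k(Y)\le\varepsilon k\}.$$

**Theorem 3.3** *There are absolute constants $c,C>0$ such that, for all regular bodies $X,Y\subset\mathbb R^n$ and all $\varepsilon>0$, the number $k=k(X,Y,\varepsilon)$ satisfies*
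$$\frac{ck}{\Lambda^2}-1\ \le\ N_{\rm rand}(X,Y,\varepsilon)\ \le\ N(X,Y,\varepsilon)\ \le\ Ck\Lambda^3\log\Big(2+\frac{D_XD_Y}{\varepsilon}\Big).$$
*The lower bound holds already for affine subspaces $S$.*

**Proof.** For the upper bound, apply Lemma 2.1(a) to both bodies with the index $k'=\lceil25\Lambda^3k\rceil$. The resulting radii satisfy
$$\rho_X\rho_Y=25\Lambda^3r_{k'}(X)r_{k'}(Y)\le25\Lambda^3\varepsilon k\le\varepsilon k'.$$
Now apply Theorem 3.1 with $k'\ge1$ and with $L$ the sum of the two subspaces, so that $\dim L\le4k'$.

For the lower bound, put $j=k-1$ and $d=\lfloor c_0j/(18\Lambda)\rfloor$. If $d<2$, the claim is trivial for small $c$. Otherwise $2d\le j<n$ and $r_j(X)r_j(Y)>\varepsilon j$.

The mean $M_X$ of a subspace is the average of the means of its subspaces of any fixed dimension. So Lemma 2.1(b) provides subspaces $F$ and $E_1$, of dimensions $d$ and $2d$, with
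$$M_X(F)\le3\sqrt\Lambda/r_j(X),\qquad M_Y(E_1)\le3\sqrt\Lambda/r_j(Y).$$
Choose a $d$-dimensional subspace $E\subseteq E_1\cap F^\perp$. Let $g$ and $g_1$ be standard Gaussian vectors in $E$ and $E_1$. Jensen's inequality gives $\mathbb E\|g\|_Y\le\mathbb E\|g_1\|_Y$, and $\mathbb E\|g_1\|\le2\,\mathbb E\|g\|$. Hence $M_Y(E)\le2M_Y(E_1)$.

Theorem 3.2 therefore applies with
$$\alpha\beta=\frac{r_j(X)r_j(Y)}{18\Lambda}\ge\frac{\varepsilon d}{c_0}.$$
Its function $f$ has subgradients in $Y$, is nonnegative, and vanishes on $F$. So any algorithm for (2.1) performs the task in that theorem, and the bound follows. ∎

Consider next the regression problem of finding $z\in S$ with $\|z\|_K\le2\min_{x\in S}\|x\|_K$.

**Corollary 3.2** *Let $K\subset\mathbb R^n$ be a symmetric convex body.*

*(a) In a suitable inner product depending only on $K$, regression needs at most $O(\sqrt n\,\Lambda^{3/2})$ projections.*

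*(b) If $K$ is regular, the optimal number of projections in the standard inner product, deterministic or randomized, is $k(K,K^\circ,1)$ up to factors polylogarithmic in $n$ and $D_KD_{K^\circ}$.*

*(c) If $K$ is invariant under sign changes and permutations, this number is $\widetilde O(n^{1/3})$. For the $\ell_p$-norm it is $\widetilde\Theta\big(n^{|p-2|/(2p+|p-2|)}\big)$, with exponent $1/3$ at $p=\infty$.*

**Proof.** Put $a=\|\pi_S(0)\|_K$. The optimal value lies between $a/(D_KD_{K^\circ})$ and $a$. For $t=a,a/2,a/4,\dots$ in this range, solve (2.1) with $X=tK$, $Y=K^\circ$, and $\varepsilon=t/2$. Return the best point found. One value of $t$ lies between the optimal value and twice the optimal value, and its run gives a 2-approximation.

(a) By the theorem of Figiel, Tomczak-Jaegermann, and Pisier [20], there is an inner product in which $w(K)w(K^\circ)=O(n\Lambda)$. Use (3.4) and $D_K=O(w(K))$.

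(b) The upper bound follows from Theorem 3.3. For the lower bound take $X=K$, $Y=K^\circ$, and $\varepsilon=2$, and observe that the function $f$ in Theorem 3.2 is at most $\|\cdot\|_K$. Since $r_k$ is nonincreasing, changing $\varepsilon$ by a constant factor changes $k(K,K^\circ,\varepsilon)$ by at most a constant factor.

(c) Let $\varphi(j)$ be the $K$-norm of a 0-1 vector with $j$ ones. The $j$th largest absolute component of a vector is at most $1/\varphi(j)$ in $K$ and at most $\varphi(j)/j$ in $K^\circ$. Moreover, $\varphi(j)$ is nondecreasing and $\varphi(j)/j$ is nonincreasing. Therefore
$$r_k(K)^2r_k(K^\circ)^2\le\Lambda^2\max_{k<i,j\le n}\frac{i\,\varphi(j)^2}{j\,\varphi(i)^2}\le\frac{\Lambda^2n}{k}.$$
So $k(K,K^\circ,1)\le\lceil(n\Lambda^2)^{1/3}\rceil$. Also, $D_KD_{K^\circ}\le4n$.

For $p\ge2$ and $k\le n/2$, the values of $r_k$ for the $\ell_p$-ball and its polar have orders $n^{1/2-1/p}$ and $k^{1/p-1/2}$. This gives the stated exponent. For $p<2$, exchange the two balls. ∎

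### 3.4 Linear optimization

Consider $\min\{c^Tx:Ax=b,\ x\ge0\}$ with $n$ variables and $A$ of full row rank. Let $x$ be feasible and let $s=c-A^Ty\ge0$ be a dual slack vector. For $\mu>0$, call the pair $(x,s)$ *$\mu$-balanced* if
$$x_js_j\ge\mu\quad\text{for all }j,\qquad x^Ts\le2n\mu .$$
Every point of the central path is balanced.

**Theorem 3.4** *(a) Let $0<\varepsilon\le1/2$. From a $\mu$-balanced pair $(x^0,s^0)$ one can deterministically find an $\varepsilon\mu$-balanced pair with $O(\sqrt{n\Lambda/\varepsilon})$ projections onto $\ker(AD)$, where $D=\operatorname{diag}\big(\sqrt{x^0_j/s^0_j}\big)$. Each projection is one linear system with the matrix $AD^2A^T$.*

*(b) Let $0<\varepsilon\le1/40$, $c=\mathbf 1$, and $b=A\mathbf 1$, so that $(\mathbf 1,\mathbf 1)$ is 1-balanced. Suppose that a randomized algorithm accesses $A$ only through $\pi_{\ker A}$ and, for every $A$, finds a feasible point within $2\varepsilon n$ of the optimal value with probability at least $2/3$. Then it needs $\Omega(\min\{n,\sqrt{n/\varepsilon}\}/\Lambda)$ projections.*

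**Proof of (a).** Multiply the primal variables by $D^{-1}/\sqrt\mu$ and the dual slacks by $D/\sqrt\mu$. The given pair becomes $(v,v)$ with $v\ge\mathbf 1$ and $\|v\|^2\le2n$. Put
$$W=\ker(AD),\qquad S=(v+W)\times(v+W^\perp).$$
A projection onto $S$ costs two projections onto $W$. On $S$, the product $x^Ts$ equals the affine function
$$G(x,s)=v^Tx+v^Ts-\|v\|^2.$$

Let $t(x,s)$ be the least $t\ge0$ such that $x+tv$ and $s+tv$ are positive and $(x_j+tv_j)(s_j+tv_j)\ge3\varepsilon/2$ for all $j$. This function is convex, because its epigraph is convex. It is 1-Lipschitz in the maximum norm, because $v\ge\mathbf 1$. So the subgradients of
$$f=G+7n\,t$$
lie in a translate $Y$ of the $\ell_1$-ball of radius $7n$.

The central point with all products equal to $3\varepsilon/2$ has $f=3\varepsilon n/2$. Its $\ell_1$-norm is at most $G+\|v\|^2\le3n$. Let $X$ be the $\ell_1$-ball of radius $3n$ and apply (3.4) with accuracy $\varepsilon n/2$. After $O(\sqrt{n\Lambda/\varepsilon})$ projections we have $(x,s)\in S$ with $f(x,s)\le2\varepsilon n$.

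With $t=t(x,s)$, define
$$(x',s')=\frac{(x+tv,\ s+tv)}{1+t}\in S.$$
This pair is positive, and
$$0\le x'^Ts'=\frac{G(x,s)+t\|v\|^2}{1+t}\le G(x,s)+2nt\le2\varepsilon n-5nt .$$
Hence $x'^Ts'\le2\varepsilon n$ and $t\le1/5$. Finally, $x'_js'_j\ge(3\varepsilon/2)/(6/5)^2\ge\varepsilon$. Undoing the scaling proves (a).

**Proof of (b).** Let $n$ be large. Put
$$m=\lfloor n/3\rfloor,\qquad M=\sqrt{m/(40\varepsilon)},\qquad d=\big\lfloor\min\{(m-1)/4,\ \sqrt{c_0}\,M\}\big\rfloor .$$
Let $F$ and $E$ be the two coordinate halves of $\mathbb R^{2d}$. Let $X$ and $Y$ be the $\ell_1$-balls of radii $M$ and $1$. Theorem 3.2 applies with $\alpha=M/\sqrt d$, $\beta=1/\sqrt d$, and accuracy $1/M$.

So the following task needs $\Omega(d/\log d)$ projections. Given an affine subspace $S$ containing a point $z^*\in F$ with $\|z^*\|_1\le M$, find $z\in S$ with $\|z_E\|_\infty\le1/M$. We reduce this task to a linear optimization problem.

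Write $S=a+W$ with $a=\pi_S(0)$. Let $\{x:Ax=b\}$ consist of the vectors $x=(y,\theta\mathbf 1_m,\kappa\mathbf 1_m)$, where
$$y=(q+z_F,\ q-z_F,\ \theta\mathbf 1+z_E,\ \theta\mathbf 1-z_E,\ 1+\omega,\ 1,\dots,1)\in\mathbb R^{n-2m}.$$
Here $q\in\mathbb R^d$, $\theta,\kappa,\omega\in\mathbb R$, and $z\in\omega a+W$, subject to
$$\mathbf 1^Ty+m\kappa+m\omega/M=n-m .$$
This affine subspace contains $\mathbf 1$, and on it
$$\mathbf 1^Tx=n-m+m(\theta-\omega/M).$$

The directions given by $q$ and by $z\in W$ form an orthogonal sum of a known subspace and a scaled isometric copy of $W$. The space $\ker A$ arises from this sum by adding three known vectors and intersecting with one known hyperplane. So, after a constant number of preliminary calls, each evaluation of $\pi_{\ker A}$ costs one evaluation of $\pi_S$.

Take $\theta=0$, $\omega=m/(4M)$, $z=\omega z^*$, and $q=|z_F|$ componentwise. Then $y\ge0$ and $\mathbf 1^Ty\le3\omega M+n-2m$. Since $M^2\ge m$, it follows that $\kappa\ge0$. This feasible point has $\theta-\omega/M=-10\varepsilon$.

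Since $n\le4m$, a successful output of the algorithm has $\theta-\omega/M\le-10\varepsilon+8\varepsilon<0$. Thus $\omega>M\theta\ge0$. The point $z/\omega$ belongs to $S$ and satisfies $\|z_E/\omega\|_\infty\le\theta/\omega<1/M$, as required. ∎

Since $n$ projections determine $\ker(AD)$, the two parts match up to logarithmic factors for $\varepsilon\le1/40$. Repeating part (a) with the factor $1/2$ gives the following.

**Corollary 3.3** *Let $0<\varepsilon\le1/2$. Starting from a balanced pair, the duality gap can be reduced by a factor of $\varepsilon$ by solving $O(\sqrt{n\Lambda}\,\log(1/\varepsilon))$ linear systems that involve only $O(\log(1/\varepsilon))$ different matrices $AD^2A^T$.*

## 4 Conclusions

For absolute and unitarily invariant conditions on solutions and subgradients, we determined up to logarithmic factors how many projections in a fixed inner product are needed. Randomization does not reduce this number by more than such factors. Measured in linear systems, one rescaling per halving of the gap is enough to match the classical bound of interior-point methods, up to a factor $O(\sqrt{\log n})$.

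Three questions remain. Our lower bounds do not apply to algorithms that change the inner product. For bodies that are not regular, we have not shown that Theorems 3.1 and 3.2 match. Finally, the centroids in Algorithm 3.1 are expensive, and a cheaper choice of trial points would be needed to turn these bounds into improved running times.
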